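# Subdifferential Calculus of Infimal Convolution for Almost All Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ivanov proved that $\partial^F(f\Box g)(p)=\partial^Ff(x)\cap\partial^Fg(p-x)$ at the solution $x$ of a Lipschitz approximately well-posed infimal convolution problem. We ask whether, in $\mathbb R^n$, this hypothesis can be dropped for almost every $p$. If $f\Box g$ is locally Lipschitz, the answer is yes for $n\le2$, and for $n\le3$ when $f,g$ are weakly convex. One dimension higher, in each case, the formula can fail at every $p$. These thresholds follow from a sharp almost everywhere bound on the dimension of the intersection. For $n\ge3$, we also show that every finite convex $g$ whose nondifferentiability set has positive $(n-1)$-dimensional measure admits a Lipschitz $f$ for which the formula fails on a set of positive measure.

## 1. Infimal convolution problem

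Throughout, $f,g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are lower semicontinuous, and $g$ is called the *kernel*. We study

$$\mathcal P_{f,g}:\qquad\text{minimize } f(x)+g(p-x)\ \text{ over } x\in\mathbb R^n .$$

Its optimal value is $u(p)=(f\Box g)(p)$. A *solution* at $p$ is a minimizer with finite value.

**Example 1.** Let $g=\|\cdot\|$ be a norm and let $f=\psi_S$ be the indicator function of a nonempty closed set. Then $u$ is the distance function $d_S$, and the solutions are the nearest points.

**Example 2.** The elastic net kernel $g(z)=\|z\|_1+|z|^2$ is strongly convex, but is not differentiable on the coordinate hyperplanes.

Here $|\cdot|$ is the Euclidean norm. We write $\mathcal L^n$ and $\mathcal H^k$ for Lebesgue and Hausdorff outer measures, and put $\dim\emptyset=-1$.

## 2. Well-posedness

Suppose that $x_0$ is the only solution at $p_0$. Following [1], we say that at $p_0$ the problem is:

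- *Tykhonov well-posed* if all minimizing sequences tend to $x_0$;
- *Hadamard well-posed* if nearby parameters $p$ have unique solutions, which tend to $x_0$ as $p\to p_0$;
- *Lipschitz approximately well-posed (LAWP)* if $u$ is finite near $p_0$ and $\inf\liminf_i|x_i-x_0|=O(|p-p_0|)$, where the infimum is over minimizing sequences $(x_i)$ at $p$.

## 3. Subdifferentials

Let $f(x)$ be finite. The *Fréchet subdifferential* $\partial^Ff(x)$ consists of the vectors $w$ with

$$f(x+h)\ge f(x)+\langle w,h\rangle-o(|h|).$$

For $0<\alpha\le1$, replacing $o(|h|)$ by $O(|h|^{1+\alpha})$ defines $\partial_\alpha f(x)$. We put $\partial_0=\partial^F$. These sets are convex, and are taken to be empty if $f(x)=+\infty$. The set $\partial_1f(x)$ is the proximal subdifferential. It equals $\partial^Ff(x)$ if $f$ is *weakly convex*, that is, if $f+C|\cdot|^2$ is convex for some $C$. A function is *lower regular* if its Fréchet and limiting subdifferentials coincide.

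The set

$$\Lambda(x,z)=\partial^Ff(x)\cap\partial^Fg(z)$$

consists of the Lagrange multipliers for the constraint $x+z=p$. Every solution $x$ at $p$ satisfies $\partial^Fu(p)\subset\Lambda(x,p-x)$; see [1, Corollary 1] or [3, Proposition 4.4]. Ivanov [1, Theorem 2] (see also [2]) proved that LAWP implies

$$\partial^F(f\Box g)(p)=\partial^Ff(x)\cap\partial^Fg(p-x).\tag{1}$$

An earlier result [3, Theorem 4.3] gives (1) under calmness and coercivity assumptions when the solution is $p$ itself.

We say that (1) *holds at $p$* if it holds for every solution at $p$.

**Question.** Does (1) hold for almost every $p$ with no well-posedness assumption?

If $u$ is locally Lipschitz, Rademacher's theorem and the inclusion above turn this into the question whether the multiplier is unique for almost every $p$. Generic uniqueness of multipliers is known for semialgebraic problems [4]. Our results allow arbitrary $f$, and only $p$ is perturbed.

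For convex $g:\mathbb R^n\to\mathbb R$, put

$$\Sigma^d(g)=\{z:\dim\partial g(z)\ge d\}.$$

Thus $\Sigma^1(g)$ is the set where $g$ is not differentiable.

## 4. Main results

**Theorem 1.** *(a) Let $0\le\alpha\le1$. For almost every $p$, every decomposition $p=x+z$ satisfies*

$$\dim\big(\partial_\alpha f(x)\cap\partial_\alpha g(z)\big)<\frac n{2+\alpha}.$$

*(b) Let $k\ge1$ be an integer and let $Z$ be a Borel set of $\sigma$-finite $\mathcal H^k$ measure. For almost every $p$, every decomposition $p=x+z$ with $z\in Z$ satisfies $\dim\Lambda(x,z)<k$.*

This is a Sard-type theorem. The density argument used when $\alpha>0$ is borrowed from the endpoint Morse–Sard theorem; see Bates [5].

**Corollary 1.** *Let $f\Box g$ be finite and locally Lipschitz. Then (1) holds almost everywhere in each of the following cases:*

1. *$n\le2$;*
2. *$n=3$ and $f,g$ are weakly convex;*
3. *$g$ is finite and convex, and $\Sigma^1(g)$ has $\sigma$-finite length.*

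**Remark 1.** Corollary 1 cannot be obtained by proving LAWP almost everywhere. Take a continuous $W:\mathbb R\to\mathbb R$ that is pointwise Lipschitz nowhere, and put $f(\xi,\eta)=|\eta_0(\xi,\eta)|$ with $\eta_0(\xi,\eta)=\xi-W(\eta)$, and $g(a,b)=|b|$. Then $u=0$, and minimizing sequences at $(q,s)$ tend to $(W(s),s)$. So the problem is nowhere LAWP.

The next theorem shows that the bound in Theorem 1(a) is sharp for all $n$ and $\alpha$. This includes $\alpha=0$, since $k<n/2$ implies $k<n/(2+\alpha)$ for small $\alpha>0$.

**Theorem 2.** *Let $0<\alpha\le1$, let $k$ be an integer with $1\le k<n/(2+\alpha)$, and put $m=n-k$. There are maps $A:\mathbb R^m\to\mathbb R^k$ and $D:\mathbb R^m\to\mathbb R$ with $\alpha$-Hölder derivatives such that the functions*

$$f(\xi,\eta)=|\eta-A(\xi)|+D(\xi),\qquad g(a,b)=|b|$$

*on $\mathbb R^m\times\mathbb R^k$ have the following properties. At every $p\in\mathbb R^m\times(0,1)^k$ we have $u(p)=0$, a solution exists, and every solution $x$ satisfies*

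$$\Lambda(x,p-x)=\partial_\alpha f(x)\cap\partial_\alpha g(p-x)=\{0\}\times\{\mu\in\mathbb R^k:|\mu|\le1\}.$$

*The problem is Tykhonov well-posed at almost all such $p$.*

*If $k=1$, these properties can be arranged at every $p\in\mathbb R^n$, together with Hadamard well-posedness and a solution map that is locally Hölder with exponent $1/(1+\alpha)$.*

The construction adapts Whitney's example [6] in the form given by Hajłasz [7].

**Remark 2.** These functions are lower regular, being compositions of finite convex functions with $C^1$ maps. Hence the limiting subdifferential formula of [1, Corollary 2] fails too.

For $n=3$ and $k=1$, every $\alpha<1$ is allowed. Thus no Hölder exponent below $1$ can replace the Lipschitz condition in LAWP. For $n=4$ we may take $\alpha=1$, and then (1) fails everywhere with $f$ weakly convex and $g$ convex.

The kernel in Theorem 2 is constant along its flat singular set. The following theorem requires no such structure: the kernel may be strongly convex, and its singular set may be curved.

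**Theorem 3.** *Let $g:\mathbb R^n\to\mathbb R$ be convex. Let $m,k$ be integers with*

$$1\le k\le\min\{m-1,\,n-m\},\qquad\mathcal H^m\big(\Sigma^{n-m}(g)\big)>0.$$

*Then there are a Lipschitz function $f$ and a compact set $E$ of positive measure with the following properties. The function $f\Box g$ is finite and Lipschitz. At every $p\in E$, the problem is Tykhonov well-posed and its solution satisfies $\dim\Lambda(x,p-x)\ge k$. In particular, (1) fails almost everywhere on $E$.*

A related phenomenon, with no minimization involved, is Buczolich's $C^1$ function of two variables whose set of tangent planes has nonempty interior [8].

Call a finite convex kernel $g$ *almost everywhere exact* if (1) holds almost everywhere for every $f$ such that $f\Box g$ is finite and locally Lipschitz.

**Corollary 2.** *Let $g:\mathbb R^n\to\mathbb R$ be convex.*

*(a) If $n\ge3$ and $g$ is a maximum of finitely many $C^1$ functions, then $g$ is almost everywhere exact if and only if it is differentiable.*

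*(b) If $n=3$ and $g$ is semialgebraic, then $g$ is almost everywhere exact if and only if $\dim\Sigma^1(g)\le1$.*

*(c) Suppose that $\mathbb R^n$ is a countable union of nonempty $C^1$ submanifolds $M_i$ of dimensions $m_i$, with $\dim\partial g=n-m_i$ on $M_i$. Let $k\ge1$. There exists $f$ having a solution with $\dim\Lambda(x,p-x)\ge k$ for a non-null set of $p$ if and only if*

$$k\le\max_i\min\{m_i-1,\,n-m_i\}.$$

*Moreover, $g$ is almost everywhere exact if and only if no $m_i$ lies in $[2,n-1]$.*

Part (c) covers every sum of a finite polyhedral convex function and a $C^1$ convex function. For Example 2, the maximum equals $\lfloor(n-1)/2\rfloor$.

**Remark 3.** We do not classify all convex kernels. The undecided case is when $\Sigma^1(g)$ does not have $\sigma$-finite length, but $\mathcal H^m(\Sigma^{n-m}(g))=0$ for all $2\le m\le n-1$.

For best approximation the threshold is one dimension higher.

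**Corollary 3.** *If $n\le3$, then for every norm and every nonempty closed set $S$,*

$$\partial^Fd_S(p)=N^F_S(x)\cap\partial\|\cdot\|(p-x)$$

*for almost every $p$ and every nearest point $x$, where $N^F_S=\partial^F\psi_S$. If $n\ge4$, then for every polyhedral norm there is a compact arc $S$ for which this equality fails on a nonempty open set of points with unique nearest points.*

## 5. Proofs

When two points are compared, $\Delta$ denotes the primed quantity minus the unprimed one.

### 5.1. Proof of Theorem 1 and Corollary 1

In case (a), put $k=\lceil n/(2+\alpha)\rceil$. In case (b), put $\alpha=0$; we may assume $k\le n$ and $\mathcal H^k(Z)<\infty$. Let $m=n-k$.

**Step 1: reduction to sections.** A convex set of dimension at least $k$ has a projection with nonempty interior onto some $k$ coordinates. Write these coordinates last. There are then $\mu_0\in\mathbb Q^k$ and positive rationals $c,M$ such that the set contains vectors

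$$(y,\mu)\ \text{ with }|y|\le M,\quad\text{one for each }\mu=\mu_0\pm ce_i,\ 1\le i\le k.\tag{2}$$

There are countably many choices of these data, so we fix one. Let $T$ be the set of pairs $(x,z)$ for which $\partial_\alpha f(x)\cap\partial_\alpha g(z)$ contains vectors as in (2). In case (b), also require $z\in Z$. We must show that $\{x+z:(x,z)\in T\}$ is null.

For fixed $\varepsilon,\delta>0$, the triples $(x,w,r)$ satisfying

$$f(x')\ge r+\langle w,x'-x\rangle-\varepsilon|x'-x|^{1+\alpha}\quad\text{whenever }|x'-x|<\delta$$

form a closed set. Since $f$ is Borel, the graph of $\partial_\alpha f$ is Borel, and likewise for $g$. Hence $T$ and its image under addition are analytic, so this image is Lebesgue measurable.

Write $x=(\xi,\eta)$, $z=(a,b)$ and $x+z=(q,s)$ in $\mathbb R^m\times\mathbb R^k$. By Fubini's theorem, it suffices to show that, for each fixed $q$, the values of $s$ form a null set.

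**Step 2: two estimates.** Let $T(\varepsilon,\delta)$ consist of the pairs in $T$ for which the vectors $w$ in (2) can be chosen so that

$$f(x+h)\ge f(x)+\langle w,h\rangle-\varepsilon|h|^{1+\alpha},\qquad g(z+h)\ge g(z)+\langle w,h\rangle-\varepsilon|h|^{1+\alpha}$$

for $|h|<\delta$.

Take two such pairs with $|\Delta x|,|\Delta z|<\delta$. Use $\mu_0\pm ce_i$ at one pair and $\mu_0\mp ce_i$ at the other. Adding the two inequalities for $g$ gives

$$c|\Delta b_i|\le M|\Delta a|+\varepsilon|\Delta z|^{1+\alpha}.\tag{3}$$

If $\Delta q=0$, add all four inequalities instead. The terms containing the vectors $y$ cancel, leaving

$$c|\Delta s_i|\le\varepsilon\big(|\Delta x|^{1+\alpha}+|\Delta z|^{1+\alpha}\big).\tag{4}$$

We can cover $T$ by countably many sets $W\subset T(\varepsilon,\delta)$, with $\varepsilon,\delta$ depending on $W$, such that $\operatorname{diam}W<\delta$ and $\varepsilon\delta^\alpha\le c/(4\sqrt k)$. On $W$, inequality (3) gives $|\Delta z|\le C|\Delta a|$.

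Let $W_q$ be the part of $W$ with a given $q$. There (4) gives $|\Delta s|\le(|\Delta x|+|\Delta z|)/4$. Since $|\Delta x|\le|\Delta z|+|\Delta s|$, we obtain

$$|\Delta x|\le2|\Delta z|\le2C|\Delta a|\quad\text{on }W_q.\tag{5}$$

Thus on $W_q$ we may regard $s$ as a function of $z$, or of $a$.

The derivation of (3) involved only $g$. It therefore also yields the following known fact (see [9] for convex functions).

**(R)** *The set $\{z:\dim\partial^Fg(z)\ge k\}$ is covered by countably many Lipschitz images of bounded subsets of $\mathbb R^{n-k}$.*

**Step 3: the case $\alpha=0$.** The points $z$ occurring in $W$ form a set $Z_W$ with $\mathcal H^k(Z_W)<\infty$. In case (b) this is assumed. In case (a) it follows from $|\Delta z|\le C|\Delta a|$ and $m\le k$.

Fix $\varepsilon'>0$. On $W_q\cap T(\varepsilon',\delta')$, inequalities (4) and (5) give $|\Delta s|\le3\sqrt k\,\varepsilon'|\Delta z|/c$ whenever $|\Delta z|<\delta'/2$. The values of $s$ on this set therefore have outer measure at most

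$$(3\sqrt k\,\varepsilon'/c)^k\,\mathcal H^k(Z_W).$$

As $\delta'\downarrow0$, these sets increase to $W_q$, and Lebesgue outer measure is continuous along increasing unions. Letting $\varepsilon'\downarrow0$ finishes this case.

**Step 4: the case $\alpha>0$.** Now $m\le(1+\alpha)k$, and the case $m=0$ is trivial. By (4) and (5), $|\Delta s|\le C|\Delta a|^{1+\alpha}$ on $W_q$. Extend $s$ by continuity to the compact closure $F\subset\mathbb R^m$ of its domain. The part of $F$ in a ball of radius $r\le1$ has image of measure $O(r^m)$. Thus $s$ maps null sets to null sets.

Fix an integer $N$ and a density point $a$ of $F$. For small $r$, every point of the ball of radius $r$ about $a$ is within $r/N$ of $F$. Any $a'\in F$ in this ball can therefore be joined to $a$ by a chain in $F$ with $N$ steps, each of length at most $3r/N$. Hence

$$|s(a')-s(a)|\le CN(3r/N)^{1+\alpha}.$$

The image of this part of $F$ has measure $O(N^{-\alpha k}r^m)$. By Vitali's theorem, disjoint balls of this kind, with radii at most $1$, cover almost all of $F$. So $\mathcal L^k(s(F))=O(N^{-\alpha k})$. Letting $N\to\infty$ proves Theorem 1.

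In each case of Corollary 1, Theorem 1 shows that for almost every $p$, all the sets $\Lambda(x,p-x)$ have at most one point. (In case 3, take $k=1$ and $Z=\Sigma^1(g)$.) If $u$ is differentiable at $p$ and $x$ is a solution, this set contains $\nabla u(p)$. This proves (1). ∎

### 5.2. Proof of Theorem 2

We use three classical results. Let $Q\subset\mathbb R^m$ be nonempty and closed.

- By the Whitney–Glaeser extension theorem [10], a map $A:Q\to\mathbb R^k$ with $|\Delta A|\le C|\Delta\xi|^{1+\alpha}$ extends to $\mathbb R^m$ with an $\alpha$-Hölder derivative that vanishes on $Q$.
- The regularized distance [11, Chapter VI, Theorem 2] is comparable to $\operatorname{dist}(\cdot,Q)$ and is smooth off $Q$, with derivatives of order $i$ bounded by $C_i\operatorname{dist}(\cdot,Q)^{1-i}$. Its $(1+\alpha)$-th power $D$ therefore has an $\alpha$-Hölder derivative that vanishes on $Q$.
- By Assouad [12, §4], for $1/m<\theta<1$ there is a curve $\Gamma:[0,1]\to\mathbb R^m$ with

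$$C^{-1}|t-t'|^\theta\le|\Gamma(t)-\Gamma(t')|\le C|t-t'|^\theta.\tag{6}$$

A subsequential limit of $r^\theta(\Gamma(\frac12+t/r)-\Gamma(\frac12))$ as $r\to\infty$ satisfies (6) on all of $\mathbb R$ and vanishes at $0$. From now on $\Gamma$ denotes this limit.

If $k=1$, take $\theta=1/(1+\alpha)>1/m$, $Q=\Gamma(\mathbb R)$ and $A(\Gamma(t))=t$.

If $k>1$, use $k(1+\alpha)<m$ to choose positive integers $L,N$ with $(2L)^{1+\alpha}\le N$ and $N^k\le L^m$. Fix an injection

$$\kappa:\{0,\dots,N-1\}^k\to\{0,2,\dots,2L-2\}^m.$$

Let $Q$ be the compact set of sums $\xi=\sum_{j\ge1}\kappa(i_j)(2L)^{-j}$, and put $A(\xi)=\sum_{j\ge1}i_jN^{-j}$. If two digit sequences first differ at $j$, then

$$|\Delta\xi|\ge(2L)^{-j},\qquad|\Delta A|\le\sqrt k\,N^{1-j}\le\sqrt k\,N|\Delta\xi|^{1+\alpha}.$$

Moreover, $A(Q)=[0,1]^k$, and almost every point of this cube has exactly one preimage in $Q$.

In both cases, extend $A$ and define $D$ as above. For $p=(q,s)$ with $s\in A(Q)$, the optimal value is $0$. The solutions are the points $x=(\xi,s)$ with $\xi\in Q$ and $A(\xi)=s$. At such a point,

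$$f(x+(h,e))=|e|+O(|h|^{1+\alpha}),\qquad g(p-x+(h,e))=|e|.$$

This gives the stated subdifferentials.

For a minimizing sequence $(\xi_i,\eta_i)$, we have $\eta_i\to s$, $A(\xi_i)\to s$ and $\operatorname{dist}(\xi_i,Q)\to0$. Let $\xi_i'\in Q$ be nearest to $\xi_i$. Since $|A(\xi_i)-A(\xi_i')|\le C|\xi_i-\xi_i'|^{1+\alpha}$, we get $A(\xi_i')\to s$.

For $k>1$, compactness now gives Tykhonov well-posedness whenever $s$ has one preimage in $Q$. For $k=1$, we have $\xi_i'=\Gamma(A(\xi_i'))\to\Gamma(s)$ for every $s$. The solution map is then $(q,s)\mapsto(\Gamma(s),s)$, and (6) completes the proof. ∎

### 5.3. Proof of Theorem 3

Put $d=n-m$. Adding the same linear function to $f$ and $g$ preserves solutions and translates the multiplier sets. We may therefore subtract a linear function from $g$.

**Lemma 1.** *After permuting coordinates and subtracting a linear function from $g$, there are $c,C>0$, a compact set $Z\subset\mathbb R^m$ of positive measure, and continuous maps*

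$$\beta:Z\to\mathbb R^d,\qquad Y:Z\to\mathbb R^m,\qquad B:Z\to\mathbb R^{d\times m}$$

*with the following properties. Put $z(a)=(a,\beta(a))$ and $R_a(h,e)=e-B(a)h$. For all $a,a'\in Z$ and $(h,e)\in\mathbb R^m\times\mathbb R^d$,*

$$g(z(a)+(h,e))\ge g(z(a))+\langle Y(a),h\rangle+2c|R_a(h,e)|,\tag{7}$$

$$\|B(a')-B(a)\|\le C|Y(a')-Y(a)|^{1/2}.\tag{8}$$

*Proof.* For $z\in\Sigma^d(g)$, the projection of $\partial g(z)$ onto some $d$ coordinates contains a closed ball with rational centre and radius. For fixed coordinates and a fixed ball, such points $z$ form a closed set. So there is a compact set $\Sigma$ with $\mathcal H^m(\Sigma)>0$ on which these choices are the same. Normalize so that the coordinates are the last $d$ and the ball is $\{|\mu|\le2c\}$.

For $|\mu|\le2c$, put

$$\gamma_\mu(a)=\inf_b\big(g(a,b)-\langle\mu,b\rangle\big).$$

This convex function is finite, because any point of $\Sigma$ supplies an affine minorant. For $(a,b)\in\Sigma$,

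$$\gamma_\mu(a)=g(a,b)-\langle\mu,b\rangle,\qquad\partial\gamma_\mu(a)=\{y:(y,\mu)\in\partial g(a,b)\}.$$

Thus $\Sigma$ lies in the graph of the locally Lipschitz map $\beta$ with components $(\gamma_0-\gamma_{ce_i})/c$. In particular, its projection to $\mathbb R^m$ has positive measure.

By Alexandrov's theorem, $\gamma_0$ has a second order expansion almost everywhere. Hence this projection contains a compact set $Z$ of positive measure on which $Y=\nabla\gamma_0$ exists and, for some $L$,

$$\gamma_0(a+h)\le\gamma_0(a)+\langle Y(a),h\rangle+L|h|^2\qquad(a\in Z,\ |h|\le1).$$

By convexity, $Y$ is continuous on $Z$. Shrink $Z$ so that $Z$ and $Y(Z)$ have diameter at most $1$.

We have $\gamma_\mu+\gamma_{-\mu}\le2\gamma_0$, with equality on $Z$. So for $a\in Z$, any $y_\pm\in\partial\gamma_{\pm\mu}(a)$ satisfy $y_++y_-=2Y(a)$. It follows that $\partial\gamma_\mu(a)$ is a single point $Y_\mu(a)$. The graph of $\mu\mapsto Y_\mu(a)$ is convex, so this map is affine:

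$$Y_\mu(a)=Y(a)-B(a)^{\mathsf T}\mu.$$

Maximizing the subgradient inequality for $(Y_\mu(a),\mu)$ over $|\mu|\le2c$ gives (7).

The remainders $r_\mu(a,h)=\gamma_\mu(a+h)-\gamma_\mu(a)-\langle Y_\mu(a),h\rangle$ satisfy $0\le r_\mu\le2r_0$. Also $r_0(a,\Delta a)\le\langle\Delta Y,\Delta a\rangle\le|\Delta Y|$. Hence, for $|h|\le1$,

$$
\begin{aligned}
0\le r_\mu(a,\Delta a+h)&=r_\mu(a,\Delta a)+r_\mu(a',h)+\langle\Delta Y_\mu,h\rangle\\
&\le2|\Delta Y|+2L|h|^2+\langle\Delta Y_\mu,h\rangle.
\end{aligned}
$$

Take $h$ opposite to $\Delta Y_\mu$ with $|h|=|\Delta Y|^{1/2}$, or let $|h|\to0$ if $\Delta Y=0$. This gives $|\Delta Y_\mu|\le(2+2L)|\Delta Y|^{1/2}$ for all $|\mu|\le2c$. Both (8) and the continuity of $B$ follow. ∎

We now build the future set of solutions from two interlaced digit expansions. The first records the slope $Y(a)$ and ensures minimality. The second records a transversal parameter $t$ and makes the set flat in $k$ directions.

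**Scales.** Put $\varepsilon_j=2^{-j^2}$ and $N_j=\varepsilon_{j-1}/\varepsilon_j=2^{2j-1}$, and define

$$\ell_j=\varepsilon_j^3,\qquad\tau_j=\varepsilon_j^{9m},\qquad\sigma_j=\varepsilon_j^{9m-1},\qquad\rho_j=N_j^{9k+4}\sigma_j.$$

Since $k\le m-1$,

$$\rho_jN_j^3\le\sigma_{j-1}/N_j.\tag{9}$$

Since $\varepsilon_{j-1}$ decays faster than every power of $1/N_j$,

$$\frac{\ell_{j-1}^{1/2}\sigma_{j-1}}{\tau_j}=N_j^{9m}\varepsilon_{j-1}^{1/2}=o(j^{-2}),\qquad\frac{\tau_{j-1}}{\sigma_j}=N_j^{9m-1}\varepsilon_{j-1}\to0.\tag{10}$$

**The parameter set.** In $\mathbb R^m$, the *cubes of level $j$* are those of the nested grids $\zeta+\ell_j\mathbb Z^m$. If $\zeta$ is uniformly distributed in $[0,1]^m$, a fixed point is closer than $j^{-2}\ell_j$ to their boundaries with probability at most $2mj^{-2}$. By the Borel–Cantelli lemma and Fubini's theorem, we can fix $\zeta$ so that, for almost every $a\in Z$, this happens to $Y(a)$ for only finitely many $j$.

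For every large $J$, there is therefore a compact set $Z'\subset Z$ of positive measure such that:

- $Y(Z')$ lies in one cube of level $J$;
- for each $j>J$, the set $Y(Z')$ has distance at least $j^{-2}\ell_j$ from the boundaries of the cubes of level $j$.

Let $\pi:\mathbb R^d\to\mathbb R^k$ be the projection onto the first $k$ coordinates. In $\mathbb R^k$, the cubes of level $j$ are those of $\tau_j\mathbb Z^k$. Let $T$ consist of the $t\in[0,\tau_J]^d$ such that, for all $j>J$, the point $\pi t$ has distance at least $j^{-2}\tau_j$ from the boundaries of these cubes. The set $T$ is compact, and has positive measure for large $J$. Put $\Omega=Z'\times T$.

**Digits.** For every cube in $\mathbb R^m$ that meets $Y(Z)$, fix a point $\bar a\in Z$ with $Y(\bar a)$ in that cube. For $\omega=(a,t)\in\Omega$ and $j\ge J$, let $y_j$ be the centre of the cube of level $j$ containing $Y(a)$. Let $B_j=B(\bar a)$, where $\bar a$ is the point fixed for that cube.

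For $j>J$, put $v_j=(y_j-y_{j-1})/\ell_j$. Then $|v_j|=O(N_j^3)$, and any two possible values of $v_j$ differ by an integer vector.

A cube of level $j-1$ in $\mathbb R^k$ has $N_j^{9mk}$ subcubes of level $j$. Label them bijectively by $\{0,\dots,N_j^{9k}-1\}^m$, and let $w_j$ be the label of the subcube containing $\pi t$.

Put $h_j=\rho_jv_j+\sigma_jw_j$. For $J<\nu\le\infty$, define

$$x^\nu(\omega)=\Big(\sum_jh_j,\ \ t+\sum_jB_{j-1}h_j\Big),\qquad\varphi^\nu(\omega)=\sum_j\Big(\langle y_{j-1},h_j\rangle+\tfrac12\rho_j\ell_j|v_j|^2\Big),$$

where the sums run over the integers $J<j\le\nu$.

Below, the constants in $O(\cdot)$ depend only on $n$ and the constants in Lemma 1. By (9), for $j\ge J$,

$$\sum_{i>j}|h_i|=O(\sigma_j/N_{j+1}),\qquad\sum_{i>j}\rho_i\ell_i|v_i|^2=O(\ell_j\sigma_j).\tag{11}$$

Each digit is locally constant on $\Omega$. Hence the maps $x^\nu,\varphi^\nu$ are continuous and converge uniformly to $x^\infty,\varphi^\infty$.

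**Lemma 2.** *Let $J$ be large enough. For $J<\nu\le\infty$ and $\omega=(a,t)$, $\omega'=(a',t')$ in $\Omega$, put*

$$\Delta x=(\Delta\xi,\Delta\eta)=x^\nu(\omega')-x^\nu(\omega),\qquad R=R_a(\Delta x),$$

$$G=\varphi^\nu(\omega')-\varphi^\nu(\omega)-\langle Y(a),\Delta\xi\rangle.$$

*Then:*

*(i) $G+c|\pi R|\ge0$;*

*(ii) $G+2c|R|>0$, unless $\Delta x=0$ and $t=t'$;*

*(iii) $|\pi R|=o(|\Delta x|)$ as $\Delta x\to0$, uniformly in $\omega,\omega'$.*

*Proof.* If all the digits $(v_j,w_j)$ with $j\le\nu$ agree, then $\Delta x=(0,\Delta t)$, $G=0$ and $R=\Delta t$. This gives (i) and (ii).

We shall need (iii) only for $\nu=\infty$, and *we assert it only in that case*. There, agreement of all digits forces $\pi\Delta t=0$, so $\pi R=0$.

Otherwise, let $j$ be the first index at which the digits differ. Write $y=Y(a)$ and $B=B(a)$. The terms with index below $j$ cancel, so

$$G=\sum_{i\ge j}\Big(\langle y'_{i-1}-y,h_i'\rangle-\langle y_{i-1}-y,h_i\rangle+\tfrac12\rho_i\ell_i(|v_i'|^2-|v_i|^2)\Big),$$

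$$R-\Delta t=\sum_{i\ge j}\big((B'_{i-1}-B)h_i'-(B_{i-1}-B)h_i\big).$$

Here $y'_{j-1}=y_{j-1}$ and $B'_{j-1}=B_{j-1}$. All the centres in these sums lie in the cube of level $j-1$ containing $y$, so they differ from $y$ by $O(\ell_{j-1})$. By (8), all the matrices differ from $B$ by $O(\ell_{j-1}^{1/2})$.

If $v_j=v_j'$, then $|\Delta h_j|\ge\sigma_j$. If $v_j\ne v_j'$, then $|\Delta h_j|\ge\rho_j-\sqrt m\,\sigma_jN_j^{9k}\ge\sigma_j$. For large $J$, (11) now gives $|\Delta\xi|\ge|\Delta h_j|/2$. Consequently,

$$\sigma_j/2\le|\Delta\xi|=O(\sigma_{j-1}),\qquad|R-\Delta t|=O(\ell_{j-1}^{1/2}|\Delta\xi|).\tag{12}$$

Since $|\pi\Delta t|=O(\tau_{j-1})$, it follows that

$$|\pi R|=O\big(\tau_{j-1}/\sigma_j+\ell_{j-1}^{1/2}\big)\,|\Delta\xi|.$$

By (12), $\Delta x\to0$ forces $j\to\infty$. Thus (10) proves (iii).

For (i) and (ii), it remains to show that $G+c|\pi R|>0$.

*Case 1: $v_j\ne v_j'$.* Since $y_j=y_{j-1}+\ell_jv_j$, the term with $i=j$ in $G$ equals

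$$\rho_j\Big(\langle y_j-y,\Delta v_j\rangle+\tfrac12\ell_j|\Delta v_j|^2\Big)+\sigma_j\langle y_{j-1}-y,\Delta w_j\rangle.$$

Each coordinate of $y_j-y$ has absolute value at most $(\frac12-j^{-2})\ell_j$, and $\Delta v_j$ is a nonzero integer vector. So the bracket is at least $j^{-2}\ell_j$. The last summand and all the terms with $i>j$ together are $O(\ell_{j-1}\sigma_jN_j^{9k})=O(\rho_j\ell_j/N_j)$. Hence, for large $J$,

$$G\ge\rho_j\ell_j\big(j^{-2}-O(1/N_j)\big)>0.$$

*Case 2: $v_j=v_j'$ and $w_j\ne w_j'$.* The points $\pi t,\pi t'$ lie in different cubes of level $j$, so $|\pi\Delta t|\ge2j^{-2}\tau_j$. By (11), $|G|=O(\ell_{j-1}\sigma_{j-1})$. Using (12) and (10), for large $J$ we get

$$G+c|\pi R|\ge2cj^{-2}\tau_j-O(\ell_{j-1}^{1/2}\sigma_{j-1})>0.\qquad∎$$

**The set $E$ has positive measure.** Put $P^\nu(a,t)=x^\nu(a,t)+z(a)$ and $E=P^\infty(\Omega)$.

Each $P^\nu$ is injective. Indeed, if $P^\nu(\omega)=P^\nu(\omega')$, then $z(a')=z(a)-\Delta x$, and (7) gives

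$$\varphi^\nu(\omega')+g(z(a'))-\varphi^\nu(\omega)-g(z(a))\ge G+2c|R|.$$

Here $\Delta x=0$ would imply $a=a'$. So if $\omega\ne\omega'$, the right side is positive by Lemma 2(ii). Interchanging $\omega$ and $\omega'$ gives a contradiction.

For finite $\nu$, the set $\Omega$ splits into finitely many compact pieces, on each of which $P^\nu$ is a translate of $(a,t)\mapsto(a,t+\beta(a))$. This map preserves measure, so injectivity gives $\mathcal L^n(P^\nu(\Omega))=\mathcal L^n(\Omega)$. By uniform convergence, every open neighbourhood of the compact set $E$ contains $P^\nu(\Omega)$ for large $\nu$. Therefore

$$\mathcal L^n(E)\ge\mathcal L^n(\Omega)>0.$$

**The function $f$.** Write $x^\infty(\omega)=(\xi(\omega),\eta(\omega))$. Put $K=x^\infty(\Omega)$ and $M=\max_{a\in Z}\|R_a\|$. For $x'=(\xi',\eta')$, define

$$
\begin{aligned}
f(x')={}&\max_{\omega=(a,t)\in\Omega}\Big(\varphi^\infty(\omega)+\langle Y(a),\xi'-\xi(\omega)\rangle-c\,|\pi R_a(x'-x^\infty(\omega))|\Big)\\
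&+3cM\operatorname{dist}(x',K).
\end{aligned}
$$

This function is Lipschitz, and Lemma 2(i) gives $f(x^\infty(\omega))=\varphi^\infty(\omega)$.

Fix $\omega=(a,t)\in\Omega$, and put $x=x^\infty(\omega)$, $z=z(a)$ and $p=x+z$. For every $x'\in\mathbb R^n$, with $\Delta x=x'-x$,

$$f(x')\ge f(x)+\langle Y(a),\Delta\xi\rangle-c|\pi R_a(\Delta x)|+3cM\operatorname{dist}(x',K).\tag{13}$$

Adding (7) with $(h,e)=-\Delta x$ yields

$$f(x')+g(p-x')\ge f(x)+g(z)+3cM\operatorname{dist}(x',K).$$

So $x$ is a solution at $p$. Every minimizing sequence is bounded, and its cluster points are solutions lying in $K$. For $x'\in K\setminus\{x\}$, inequality (7) and Lemma 2(ii) give

$$f(x')+g(p-x')-f(x)-g(z)\ge G+2c|R|>0.$$

Thus the problem is Tykhonov well-posed at $p$. Since $f$ is Lipschitz and $u(p)$ is finite, $u$ is finite and Lipschitz everywhere.

**The multipliers.** Let $x''\in K$ be nearest to $x'$. Then $|x''-x|\le2|\Delta x|$, and Lemma 2(iii), with $\nu=\infty$, gives

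$$|\pi R_a(\Delta x)|\le|\pi R_a(x''-x)|+M|x'-x''|\le o(|\Delta x|)+M\operatorname{dist}(x',K).$$

Substituting in (13), we obtain

$$f(x')\ge f(x)+\langle Y(a),\Delta\xi\rangle+2c|\pi R_a(\Delta x)|-o(|\Delta x|).$$

Together with (7), this shows that $\Lambda(x,z)$ contains the $k$-dimensional set

$$\big\{(Y(a)-B(a)^{\mathsf T}\mu,\ \mu):\ \mu\in\mathbb R^k\times\{0\},\ |\mu|\le2c\big\}.$$

Since $\partial^Fu(p)$ is a singleton almost everywhere, Theorem 3 follows. ∎

### 5.4. Proof of Corollary 2

(a) Differentiable kernels are covered by Corollary 1. Suppose that $g=\max_ig_i$ is not differentiable at $z_0$. Choose a direction $e$ along which its left and right derivatives at $z_0$ differ. Choose $\lambda$ strictly between them and different from all the numbers $\langle\nabla g_i(z_0),e\rangle$. On some neighbourhood $U$ of $z_0$, no $\langle\nabla g_i,e\rangle$ equals $\lambda$.

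The function $r\mapsto g(z_0+re)-\lambda r$ has a strict minimum at $0$. Hence, for $z$ near $z_0$, the function $r\mapsto g(z+re)-\lambda r$ has a minimizer with $z+re\in U$. If $g$ were differentiable there, its gradient would equal that of an active $g_i$, contrary to the choice of $U$.

So $\Sigma^1(g)$ meets every line parallel to $e$ that passes near $z_0$, and $\mathcal H^{n-1}(\Sigma^1(g))>0$. Apply Theorem 3 with $m=n-1$ and $k=1$.

(b) The set $\Sigma^1(g)$ is semialgebraic. It has $\sigma$-finite length if its dimension is at most $1$, and positive $\mathcal H^2$ measure otherwise. Apply Corollary 1 or Theorem 3, respectively.

(c) Apply Theorem 1(b) to each $M_i$, with the integer $\max\{m_i,1\}$. For almost every $p$, all decompositions with $z\in M_i$ satisfy $\dim\Lambda(x,z)\le\max\{m_i-1,0\}$. They also satisfy $\dim\Lambda(x,z)\le n-m_i$. This gives the upper bound on $k$, and exactness when no $m_i$ lies in $[2,n-1]$. Both converses follow from Theorem 3 with $m=m_i$. ∎

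### 5.5. Proof of Corollary 3

Let $n\le3$. If $p\in S$, every nearest point $x'$ to $p'$ satisfies $\|x'-p\|\le2\|p'-p\|$. So the problem is LAWP at $p$, and (1) holds by [1, Theorem 2].

Let $p\notin S$, and suppose that $\Lambda(x,p-x)$ contains two distinct functionals. They take the same nonzero value at $p-x$, so they are linearly independent. The convex cone $N^F_S(x)$ then has dimension at least $2$. By (R), all such points $x$ lie in a Borel set of $\sigma$-finite length. Theorem 1(b), with $k=1$ and with $f,g$ interchanged, shows that the corresponding points $p$ form a null set. Since $d_S$ is Lipschitz, the first assertion follows.

Now let $n\ge4$ and let the norm be polyhedral. Take $z_0$ in the relative interior of an $(n-2)$-dimensional face of the unit ball. Near $z_0$, the norm equals $\max\{\lambda_1,\lambda_2\}$ for two linearly independent functionals with $\lambda_i(z_0)=1$. Choose $v$ with $\lambda_1(v)=1$ and $\lambda_2(v)=-1$.

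The common kernel of $\lambda_1,\lambda_2$ has dimension at least $2$. It therefore contains a curve $\Gamma$ satisfying (6) with $\theta=3/4$ and $\Gamma(0)=0$. For small $\delta>0$, put

$$S=\{tv+\Gamma(t):|t|\le\delta\}.$$

For $p$ near $z_0$,

$$\|p-tv-\Gamma(t)\|=\max\{\lambda_1(p)-t,\ \lambda_2(p)+t\}.$$

The unique minimizer is $t=(\lambda_1(p)-\lambda_2(p))/2$, and $d_S=(\lambda_1+\lambda_2)/2$ near $z_0$.

Along $S$, inequality (6) gives $|\lambda_i(\Delta x)|=|\Delta t|=o(|\Delta x|)$. So at the nearest point $x$, both $\lambda_1$ and $\lambda_2$ belong to $N^F_S(x)\cap\partial\|\cdot\|(p-x)$, whereas $\partial^Fd_S(p)$ is a singleton. ∎
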